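# A Sharp Limit on the Measurements Saved by Iterative Support Shrinking in the $\ell_{2,q}$-$\ell_r$ Model with Fixed Group Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support shrinking algorithm InISSAPL of Xue, Feng and Wu was observed to recover group sparse signals on which the group lasso fails. We determine the order of this advantage for the $\ell_{2,q}$ regularizer and a Gaussian matrix. There are $\mathsf g$ groups of fixed size $n\ge2$, each nonzero independently with a fixed probability. The group lasso then needs about $\psi\mathsf g$ measurements, for an explicit $\psi$. We prove that with at most $\psi\mathsf g-C\mathsf g/\sqrt{\log\mathsf g}$ measurements, InISSAPL permanently discards nonzero groups of the signal with high probability. This holds for all $q$, $r$, regularization parameters and signal magnitudes, and for all noise and starting points independent of the matrix and the support. Conversely, with $\psi\mathsf g-c\mathsf g/\sqrt{\log\mathsf g}$ noiseless measurements, two iterations give exact recovery with high probability, provided that $r\in\{1,\infty\}$, the regularization parameter is small and the nonzero group norms lie in a fixed interval $[1,B]$. The largest possible saving therefore has order $\mathsf g/\sqrt{\log\mathsf g}$.

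## 1 Introduction

This paper concerns the group sparse problem

$$
\min_{x\in\mathbb R^N}\ \sum_{i=1}^{\mathsf g}\|x_i\|_p^q+f(Ax-y),\qquad
f(\cdot)=\begin{cases}\frac1{r\alpha}\|\cdot\|_r^r,&1\le r<\infty,\\[2pt] \frac1\alpha\|\cdot\|_\infty,&r=\infty,\end{cases}
\tag{1.1}
$$

where $x_1,\dots,x_{\mathsf g}$ are the groups of $x$, $A\in\mathbb R^{M\times N}$, $p\ge1$, $0<q<1$ and $\alpha>0$. We also allow $\alpha=0$, which stands for the constraint $Ax=y$.

Xue, Feng and Wu [18] proposed InISSAPL for (1.1) and proved that it converges to a stationary point. Its first step is a weighted group lasso. Each later step is a reweighted convex problem on the groups that are still nonzero. In their experiments it recovers signals with considerably more nonzero groups than the group lasso does. This raises the question of how much can be gained by a method that never restores a discarded group.

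Three lines of work bear on the question. The first concerns the model and its algorithms. Recovery bounds for low objective values are given in [7], and convergence of a faster support shrinking method is studied in [19]. The second concerns convex relaxation, whose Gaussian phase transition is known precisely [1, 14]. For the scalar lasso, Su, Bogdan and Candès [16] showed that beyond this transition a positive proportion of the true variables is missed. This is the closest precedent for our lower bound. The third concerns reweighting. Candès, Wakin and Boyd [2] smooth the weights so that a zero entry can return, and a two-step reweighting is known to improve the scalar threshold for suitable signal distributions [8]. An example in which a permanent zero defeats reweighted least squares appears in [15]. To our knowledge, none of these works quantifies the gain of support shrinking with groups. Here missing no true group is a weaker requirement than exact recovery by the first step.

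In this paper we find the order of that gain. Items (ii) and (iii) below take $p=2$ and the Gaussian model of Section 2, with fixed group size $n$ and fixed density $\rho$. In that model the noiseless group lasso has its transition at $M=\psi\mathsf g+O(\sqrt{\mathsf g})$.

(i) For $\alpha=0$, every matrix and every $p\ge1$, nothing is gained if all signals on a given support must be recovered (Proposition 3.1).

(ii) If $M\le\psi\mathsf g-C_*\mathsf g/\sqrt{\log\mathsf g}$, then with high probability the first step discards more than $\mathsf g^{3/4}$ true groups. This holds simultaneously for $e^{\sqrt{\mathsf g}}$ runs whose parameters and starting points are chosen independently of the matrix and the support (Theorem 4.3 and Corollary 4.4). So InISSAPL cannot improve the constant $\psi$, whatever $q$ and $r$ are.

(iii) The order in (ii) is attained when $n\ge2$, the data are noiseless, the nonzero group norms lie in $[1,B]$, $r\in\{1,\infty\}$ and $\alpha\le1/\mathsf g$. In this setting two steps give exact recovery with high probability at $M=\psi\mathsf g-c_*\mathsf g/\sqrt{\log\mathsf g}$ (Theorem 5.5). If discarded groups may return, the saving becomes linear in $\mathsf g$ (Proposition 5.6).

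The proofs use Gordon's comparison theorem [6, 17]. Applying it to the subgradient in order to detect exact zeros is an idea of Miolane and Montanari [11]. Our width estimates follow the method of [3, 14], and Lemma 5.4 is a leave-one-out argument in the tradition of [5].

Section 2 fixes the model. Section 3 recalls the algorithm and proves (i). Sections 4 and 5 prove (ii) and (iii), and Section 6 concludes. The Gaussian inequalities we use are stated in the appendix.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{2,1}=\sum_i\|x_i\|$, and $A_i$ for the columns of group $i$. The projection of $\mathbb R^n$ onto the ball of radius $\theta$ about the origin is $P_\theta$. The positive constants $c,C$ may change from line to line. They never depend on $\mathsf g$, $M$ or the parameter $\epsilon$ used below.

**The Gaussian model.** Fix $n\ge1$ and $\rho\in(0,1)$. All groups have size $n$, so $N=n\mathsf g$. Let $b_1,\dots,b_{\mathsf g}\in\mathbb R^n\setminus\{0\}$ and $e\in\mathbb R^M$ be arbitrary. Let the $\xi_i$ be independent Bernoulli variables of mean $\rho$, and let $A$ have i.i.d. standard normal entries, independent of $\xi$. Put

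$$
\bar x_i=\xi_ib_i,\qquad S=\{i:\xi_i=1\},\qquad s=|S|,\qquad y=A\bar x+e .
$$

The groups in $S$ are called *true*. Our bounds are uniform in $b$, $e$ and the starting point. By conditioning, these may therefore be random, provided they are jointly independent of $(A,\xi)$.

Throughout, $Z\in\mathbb R^n$, $z\in\mathbb R^N$ and $h\in\mathbb R^M$ are standard Gaussian vectors, independent of each other and of the model. Define

$$
\Psi(t)=\rho(n+t^2)+(1-\rho)\,\mathbb E(\|Z\|-t)_+^2,\qquad \psi=\min_{t\ge0}\Psi(t).
$$

The noiseless group lasso is the problem

$$
\min\ \|x\|_{2,1}\quad\text{subject to}\quad Ax=A\bar x. \tag{2.1}
$$

Its probability of recovering $\bar x$ tends to $1$ if $(M-\psi\mathsf g)/\sqrt{\mathsf g}\to+\infty$, and to $0$ if this ratio tends to $-\infty$ [1, 14]. We use this fact only for comparison.

**Lemma 2.1.** *The function $\Psi$ is strongly convex, its minimizer $t_*$ is positive, and $n\rho<\psi<n$. If $n\ge2$, then*

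$$
\psi>n\rho+\pi_*,\qquad\text{where }\pi_*=(1-\rho)\,\mathbb P(\|Z\|>t_*).
$$

*Proof.* The first assertions follow from the definition, since $\Psi(0)=n$ and $\Psi'(0)<0$. The equation $\Psi'(t_*)=0$ reads $\rho t_*=(1-\rho)\mathbb E(\|Z\|-t_*)_+$. Hence

$$
\psi=n\rho+(1-\rho)\,\mathbb E\langle Z,Z-P_{t_*}Z\rangle .
$$

By Gaussian integration by parts, the last expectation equals
$\mathbb E\big[\mathbf 1_{\{\|Z\|>t_*\}}\big(1+(n-1)(1-t_*/\|Z\|)\big)\big]$. ∎

**Lemma 2.2.** *For a compact set $\mathcal D\subset\mathbb R^M\times\mathbb R^N$, define the events*

$$
E(\mathcal D)=\{\exists(\lambda,u)\in\mathcal D: A^T\lambda=u\},\qquad
E'(\mathcal D)=\{\exists(\lambda,u)\in\mathcal D:\ \big\|\,\|\lambda\|z-u\big\|\le\langle h,\lambda\rangle\}.
$$

*Then $\mathbb P(E)\le2\mathbb P(E')$. If $\mathcal D$ is convex, then also $\mathbb P(E^c)\le2\mathbb P(E'^c)$.*

*Proof.* The empty set is trivial. Otherwise apply (A1) with $X$ the unit ball and $Q=-\langle u,x\rangle$. The two values there are

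$$
\min_{\mathcal D}\|A^T\lambda-u\|\qquad\text{and}\qquad
\min_{\mathcal D}\big(\big\|\,\|\lambda\|z-u\big\|-\langle h,\lambda\rangle\big)_+ .
$$

Take $t=0$ in the first inequality of (A1), and let $t\downarrow0$ in the second. ∎

## 3 Motivation and the algorithm

### 3.1 Algorithm

> **InISSAPL** [18]. Choose $\beta>0$, $0\le\tau<1$ and a point $x^{(0)}$ with no zero group. Put $\beta_0=0$ and $\beta_l=\beta$ for $l\ge1$. For $l=0,1,\dots$:
>
> 1. Let $S^{(l)}$ be the set of nonzero groups of $x^{(l)}$, and put $w_i^{(l)}=q\|x_i^{(l)}\|_p^{q-1}$ for $i\in S^{(l)}$.
> 2. On the vectors supported in $S^{(l)}$, consider
> $$Q_l(x)=\sum_{i\in S^{(l)}}w_i^{(l)}\|x_i\|_p+f(Ax-y)+\frac{\beta_l}2\|x-x^{(l)}\|^2 .$$
> 3. Take as $x^{(l+1)}$ any such vector at which $Q_l$ has a subgradient of norm at most $\frac{\beta_l\tau}2\|x^{(l+1)}-x^{(l)}\|$.

Since $\beta_0=0$, the point $x^{(1)}$ is an exact minimizer of $Q_0$. A group that vanishes in $x^{(1)}$ vanishes in all later iterates and in their limit.

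Write $w_i=w_i^{(0)}$. For $p=2$, the dual of the first step is

$$
\max_\lambda\ \{\langle\lambda,y\rangle-f^*(\lambda): A^T\lambda\in K\},\qquad K=\{u:\|u_i\|\le w_i\ \text{for all } i\}.
\tag{3.1}
$$

The maximum is attained and there is no duality gap. For $\alpha=0$ this requires $y$ to lie in the range of $A$, which holds almost surely in the Gaussian model with $M\le N$. For every dual solution, $u=A^T\lambda$ satisfies

$$
x_i^{(1)}\ne0\quad\Longrightarrow\quad u_i=w_i\,x_i^{(1)}/\|x_i^{(1)}\| . \tag{3.2}
$$

### 3.2 A motivating proposition

The following is a variant of the classical argument for the necessity of the null space property.

**Proposition 3.1.** *Let $A$ be any matrix, $p\ge1$, $\alpha=0$ and $y=A\bar x$. Fix $x^{(0)}$ and a set $J$ of groups. The following are equivalent.*

*(a) Every $\bar x$ supported in $J$ is the unique minimizer of its first subproblem.*

*(b) For every $\bar x$ supported in $J$, every run of InISSAPL converges to $\bar x$.*

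*If they fail, then for some $\bar x\neq0$ supported in $J$, the first subproblem has a minimizer that vanishes on all of $J$.*

*Proof.* Under (a), we have $x^{(1)}=\bar x$, and the columns in $J$ are independent. So $\bar x$ is the only feasible point of all later subproblems, and (b) holds.

Suppose that (a) fails. Then some $x'$ supported in $J$ has a minimizer $\hat x\ne x'$. Let $\tilde x$ be $\hat x$ with its groups in $J$ set to zero, and put $\bar x=x'-\hat x+\tilde x$. This vector is supported in $J$, and $A\bar x=A\tilde x$. It is nonzero, because otherwise $\hat x=x'+\tilde x$ would have a larger weighted norm than $x'$.

By optimality, some $A^T\lambda$ is a subgradient of $\sum_iw_i\|x_i\|_p$ at $\hat x$. It remains a subgradient when groups of $\hat x$ are set to zero. Thus $\tilde x$ is a minimizer for the signal $\bar x$, and no run through $\tilde x$ converges to $\bar x$. ∎

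Any gain must therefore come from typical instances, to which we now turn. From here on $p=2$ and the Gaussian model is in force.

## 4 Lower bound analysis

By (3.2), a true group is discarded whenever its dual constraint is slack. We first show that, below the transition, a Gaussian surrogate of the dual solution has many slack constraints. We then transfer this to (3.1).

In this section the constants depend only on $n$ and $\rho$. Let $0<\epsilon<\psi$. Since $\psi<n$, we can fix $\theta_0\in(0,1]$ and $\Theta\ge2$ such that

$$
\mathbb E\min\{(\|Z\|-\theta_0)_+^2,\Theta^2\}\ge\psi,\qquad \rho\,\mathbb E(\Theta-1-\|Z\|)_+^2\ge\psi . \tag{4.1}
$$

Put $L=C_1/\epsilon$ and $\Lambda=\exp(C_2/\epsilon^2)$. Here $C_1$, and then $C_2$, are sufficiently large constants. In particular $L\ge2\Theta$ and $\Lambda\ge L^2$.

For $\theta>0$ and $\eta\ge0$, let $u(\theta,\eta)$ be the projection of $z+\eta\bar x$ onto $\theta K$. Its groups are $P_{\theta w_i}(z_i+\eta\bar x_i)$. Define

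$$
U(\theta,\eta)=\{i\in S:\ \|z_i+\eta b_i\|\le\theta w_i-\theta_0/2\}.
$$

**Lemma 4.1.** *With probability at least $1-(CL\mathsf g)^2\exp(-\epsilon^2\mathsf g/(32\Lambda^2))$ over $(\xi,z)$,*

$$
\|z-u(\theta,\eta)\|^2+\Lambda|U(\theta,\eta)|\ \ge\ (\psi-\epsilon/4)\,\mathsf g\qquad\text{for all }\theta>0,\ \eta\ge0. \tag{4.2}
$$

*Proof.* Put $t=\theta w_i$, $a=\eta\|b_i\|$ and $\omega=b_i/\|b_i\|$. The contribution of group $i$ to the left side is

$$
\ell=\|z_i-P_t(z_i+\xi_ia\omega)\|^2+\Lambda\xi_i\mathbf 1_{\{\|z_i+a\omega\|\le t-\theta_0/2\}} .
$$

We divide the $(t,a)$ quadrant into cells. On each cell we find one random variable $X=X(\xi_i,z_i)$ with $0\le X\le\min\{\ell,\Lambda\}$ and $\mathbb EX\ge\psi-\epsilon/8$.

*Case 1: $t\le\theta_0$.* Take $X=\min\{(\|z_i\|-\theta_0)_+^2,\Theta^2\}$ and use (4.1).

*Case 2: $t\ge\Theta$.* Take $X=\xi_i(\Theta-1-\|z_i\|)_+^2$. If $\xi_i=1$, then either the indicator in $\ell$ equals one or the projection has norm at least $\Theta-1$. So $X\le\ell$, and (4.1) applies.

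*Case 3: $\theta_0<t<\Theta$ and $a\le L$.* Round $a$ down to a multiple $a'$ of $\theta_0/4$, and take

$$
X=\Lambda\xi_i\mathbf 1_{\{\|z_i+a'\omega\|\le\theta_0/4\}} .
$$

Then $X\le\ell$, and $\mathbb EX\ge c\Lambda e^{-(L+1)^2/2}\ge\psi$ by the choice of $C_2$.

*Case 4: $\theta_0<t<\Theta$ and $a>L$.* Round $t$ down to a multiple $t'$ of $1/L$, and put

$$
Y=\xi_i\|z_i-t'\omega\|^2+(1-\xi_i)(\|z_i\|-t')_+^2 .
$$

Then $\mathbb EY=\Psi(t')\ge\psi$. Suppose that $\|z_i\|\le L/2$. Then $\|z_i+a\omega\|\ge\Theta$, so $P_t(z_i+a\omega)$ lies within $(2\Theta\|z_i\|+1)/L$ of $t'\omega$. Also $P_tz_i$ lies within $1/L$ of $P_{t'}z_i$. Hence we may take

$$
X=\mathbf 1_{\{\|z_i\|\le L/2\}}\big(Y-C(1+\|z_i\|^2)/L\big)_+ .
$$

This variable is at most $L^2$. By the choice of $C_1$, it has mean at least $\psi-C/L\ge\psi-\epsilon/8$.

The cells are determined by $O(L)$ cuts in $t$ and $O(L)$ cuts in $a$. As $(\theta,\eta)$ varies, the list of the cells of all $\mathsf g$ groups therefore takes at most $(CL\mathsf g)^2$ values. For each list the variables $X$ are independent. Hoeffding's inequality with deviation $\epsilon\mathsf g/8$ and a union bound give (4.2). ∎

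Now put

$$
m=\frac{\epsilon\mathsf g}{8\Lambda},\qquad \Gamma=\frac{m\theta_0^2}{16\sqrt{n\mathsf g}},\qquad
\mathcal N=\big\{u\in K:\ \|u_i\|<w_i\text{ for at most }m\text{ indices }i\in S\big\}.
$$

The set $\mathcal N$ is compact. The next lemma says that a point with few slack constraints can be improved by a definite amount.

**Lemma 4.2.** *Assume (4.2). Then $0\notin\mathcal N$. Moreover, let $\theta>0$ and $u'\in\theta\mathcal N$ satisfy $\|z-u'\|^2\le(\psi-\epsilon/2)\mathsf g$. Then there is $u''\in\theta K$ with*

$$
\langle u'',\bar x\rangle>\langle u',\bar x\rangle,\qquad \|z-u''\|\le\|z-u'\|-\Gamma .
$$

*Proof.* Taking $\eta=0$ and $\theta$ large in (4.2) gives $\Lambda s\ge(\psi-\epsilon/4)\mathsf g$. So $s>m$, and $0\notin\mathcal N$.

Fix $\theta$ and $u'$ as in the statement. As $\eta\to\infty$, the set $U(\theta,\eta)$ becomes empty. The point $u(\theta,\eta)$ tends to the point closest to $z$ among the maximizers of $\langle\cdot,\bar x\rangle$ on $\theta K$. By (4.2), all these maximizers have squared distance at least $(\psi-\epsilon/4)\mathsf g$ from $z$. Thus $u'$ is not one of them.

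By continuity in $\eta$, we can now choose $\eta\ge0$ such that $u=u(\theta,\eta)$ satisfies

$$
\langle u-u',\bar x\rangle\ge0,\qquad \eta\langle u-u',\bar x\rangle=0 .
$$

The projection inequality at the point $z+\eta\bar x$ then reduces to

$$
\|z-u'\|^2\ge\|z-u\|^2+\|u-u'\|^2 . \tag{4.3}
$$

In particular $\|z-u\|^2\le(\psi-\epsilon/2)\mathsf g$, and (4.2) gives $|U(\theta,\eta)|\ge2m$. At least $m$ of these groups have $\|u_i'\|=\theta w_i$, whereas $\|u_i\|\le\theta w_i-\theta_0/2$. Therefore $\|u-u'\|^2\ge m\theta_0^2/4$.

Both distances to $z$ are at most $\sqrt{n\mathsf g}$, so (4.3) yields $\|z-u\|\le\|z-u'\|-2\Gamma$. To obtain $u''$, add a sufficiently small positive multiple of $b_i$ to $u_i$ for one $i\in U(\theta,\eta)$. ∎

The signal magnitudes are unrestricted, so the optimal value of (3.1) need not concentrate on a useful scale. We work with a quantile of that value instead.

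**Theorem 4.3.** *Let $p=2$ in the Gaussian model. There is $C_0=C_0(n,\rho)$ with the following property. Let $\epsilon>0$, $1\le M\le(\psi-\epsilon)\mathsf g$ and $\kappa=\exp(-C_0/\epsilon^2)$. Fix any $q\in(0,1)$, $r\in[1,\infty]$, $\alpha\ge0$, $b$, $e$ and $x^{(0)}$. With probability at least*

$$
1-\kappa^{-1}\mathsf g^2e^{-\kappa\mathsf g},
$$

*every run of InISSAPL has more than $\kappa\mathsf g$ true groups that vanish in all iterates $x^{(l)}$, $l\ge1$.*

*Proof.* Condition on $\xi$, and let $p_\xi$ be the probability over $z$ that (4.2) fails. Let $\mathcal B$ be the event that some minimizer of $Q_0$ vanishes on at most $m$ true groups. On $\mathcal B$, every dual solution has $A^T\lambda\in\mathcal N$, by (3.2).

Fix $R>0$ and define

$$
D(\lambda,u)=\langle u,\bar x\rangle+\langle\lambda,e\rangle-f^*(\lambda),\qquad
\mathcal D_t=\{(\lambda,u):\|\lambda\|\le R,\ u\in K,\ D(\lambda,u)\ge t\}.
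$$

These sets are compact and convex, and they do not depend on $A$. Let $V$ be the value of (3.1) with the additional constraint $\|\lambda\|\le R$. Then $\{V\ge t\}=E(\mathcal D_t)$. Put $\delta=e^{-\Gamma^2/16}$, and choose $t$ with

$$
\mathbb P(V<t)\le\delta\le\mathbb P(V\le t).
$$

Let $\mathcal D^\circ=\{(\lambda,u)\in\mathcal D_t:u\in\mathcal N\}$. Every dual solution has norm at most $\|w\|/\sigma_{\min}(A)$, which is finite almost surely. By Lemma 2.2,

$$
\mathbb P(\mathcal B)\le\mathbb P\big(\|w\|>R\,\sigma_{\min}(A)\big)+\delta+2\,\mathbb P\big(E'(\mathcal D^\circ)\big). \tag{4.4}
$$

For $t'>t$, let $\mathcal A_{t'}$ be the event that some $(\lambda,u)\in\mathcal D_{t'}$ with $\lambda\ne0$ satisfies

$$
\Big\|z-\frac u{\|\lambda\|}\Big\|\le\Big\langle h,\frac\lambda{\|\lambda\|}\Big\rangle-\Gamma .
$$

As subsets of $(z,h)$-space, $\mathcal A_{t'}$ and $E'(\mathcal D_{t'})^c$ are at distance at least $\Gamma/\sqrt2$. The convex part of Lemma 2.2 gives

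$$
\mathbb P\big(E'(\mathcal D_{t'})^c\big)\ge\tfrac12\mathbb P(V<t')\ge\delta/2 .
$$

Hence (A3) yields $\mathbb P(\mathcal A_{t'})\le2\delta^{-1}e^{-\Gamma^2/8}=2\delta$. The events $\mathcal A_{t'}$ increase as $t'\downarrow t$, so their union also has probability at most $2\delta$.

Now suppose that (4.2) holds, that $\|h\|^2\le(\psi-\epsilon/2)\mathsf g$, and that $(\lambda,u)$ witnesses $E'(\mathcal D^\circ)$. Then $u\ne0$, and so $\lambda\ne0$. Apply Lemma 4.2 with $\theta=1/\|\lambda\|$ and $u'=\theta u$. The pair $(\lambda,u''/\theta)$ has a strictly larger value of $D$. It therefore witnesses $\mathcal A_{t'}$ for some $t'>t$.

By (A3), the bound on $\|h\|$ fails with probability at most $e^{-\epsilon^2\mathsf g/(32n)}$. Letting $R\to\infty$ in (4.4), we obtain

$$
\mathbb P(\mathcal B\mid\xi)\le5\delta+2e^{-\epsilon^2\mathsf g/(32n)}+2p_\xi .
$$

Average over $\xi$ and use Lemma 4.1. Since $\Gamma^2=c\,\epsilon^2\mathsf g/\Lambda^2$ and $\epsilon<n$, a sufficiently large $C_0$ gives both the stated probability and $m\ge\kappa\mathsf g$. Finally, the groups that vanish in $x^{(1)}$ vanish in all later iterates. ∎

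**Corollary 4.4.** *Put $C_*=2\sqrt{C_0}$, and let $1\le M\le\psi\mathsf g-C_*\mathsf g/\sqrt{\log\mathsf g}$. Consider at most $e^{\sqrt{\mathsf g}}$ choices of $(q,r,\alpha,x^{(0)})$, made independently of $(A,\xi)$. With probability tending to one, every run with any of these choices permanently discards more than $\mathsf g^{3/4}$ true groups.*

*Proof.* Take $\epsilon=C_*/\sqrt{\log\mathsf g}$, so that $\kappa=\mathsf g^{-1/4}$, and use a union bound. ∎

The corollary covers both initializations suggested in [18], namely constant vectors and Gaussian vectors.

## 5 Recovery analysis

We now show that the order in Corollary 4.4 is attained. Assume that $n\ge2$, $e=0$ and $1\le\|b_i\|\le B$ for all $i$. We condition on a support with $|s-\rho\mathsf g|\le\mathsf g^{2/3}$, an event whose probability tends to one. We also assume

$$
|M-\psi\mathsf g|\le\epsilon\mathsf g,\qquad \mathsf g^{-1/4}\le\epsilon\le\epsilon_0, \tag{5.1}
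$$

where $\epsilon_0$ is a small constant and $\mathsf g$ is large. In the four lemmas below, the constants depend only on $n,\rho,B$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(\mathsf g^{-k})$ for every $k$. Let $\hat x$ be any solution of (2.1). Let $u=A^T\lambda$ come from any dual solution, with all weights equal to one. Since $\psi<n$, (A2) gives, w.o.p.,

$$
c\sqrt{\mathsf g}\le\sigma_{\min}(A)\le\|A\|\le C\sqrt{\mathsf g},\qquad\text{and hence}\quad\|\lambda\|\le C. \tag{5.2}
$$

The first lemma bounds the total error. It relies on the curvature of the Euclidean norm in dimension $n\ge2$.

**Lemma 5.1.** *W.o.p., $\|\hat x-\bar x\|\le C\epsilon\sqrt{\mathsf g}$.*

*Proof.* For $0<\mu\le1$, put

$$
\mathcal T=\{v:\ \|v\|=\mu\sqrt{\psi\mathsf g},\ \|\bar x+v\|_{2,1}\le\|\bar x\|_{2,1}\}.
$$

For $v\in\mathcal T$ we have $\langle z,v\rangle\le\mu\psi\mathsf g/2+\sum_iH_i$, where

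$$
H_i=\max_{v_i}\Big\{\langle z_i,v_i\rangle-t_*\big(\|\bar x_i+v_i\|-\|\bar x_i\|\big)-\frac{\|v_i\|^2}{2\mu}\Big\}.
$$

If $i\notin S$, then $H_i=\frac\mu2(\|z_i\|-t_*)_+^2$. If $i\in S$, we bound $\|b_i+v_i\|$ from below by the component of $b_i+v_i$ in the direction of $b_i+\mu z_i$. This gives

$$
H_i\le\frac\mu2\big(\|z_i\|^2+t_*^2\big)-t_*\big(\|b_i+\mu z_i\|-\|b_i\|\big).
$$

Let $z_i^\perp$ be the component of $z_i$ orthogonal to $b_i$. Then

$$
\mathbb E\|b_i+\mu z_i\|-\|b_i\|\ge\mathbb E\frac{\mu^2\|z_i^\perp\|^2}{2(B+\|z_i\|)}\ge c\mu^2 .
$$

Consequently $\mathcal T$, rescaled to the unit sphere, has Gaussian width at most $\sqrt{\psi\mathsf g}\,(1-c\mu+C\mathsf g^{-1/3})$.

Take $\mu$ to be a large constant multiple of $\epsilon$. The width is then below $\sqrt{M-1}-\epsilon\sqrt{\mathsf g}$. By (A2), w.o.p. $\mathcal T$ does not meet $\ker A$. If $\|\hat x-\bar x\|\ge\mu\sqrt{\psi\mathsf g}$, convexity would put a multiple of $\hat x-\bar x$ in this intersection. ∎

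**Lemma 5.2.** *There is $c_1>0$ such that, w.o.p., every $v\in\mathbb R^N$ has at least one of the following properties:*

*(a) $\|Av\|\ge c_1\sqrt{\mathsf g}\,\|v\|$;*

*(b) at least $c_1\mathsf g$ groups $j\notin S$ satisfy $\|v_j\|\ge c_1\|v\|/\sqrt{\mathsf g}$.*

*Proof.* A unit vector that violates (b) lies within distance $c_1$ of its restriction to $S$ and at most $c_1\mathsf g$ further groups. The set of these unit vectors therefore has Gaussian width at most

$$
\sqrt{n(s+c_1\mathsf g)}+\sqrt{2\log\binom{\mathsf g}{\lfloor c_1\mathsf g\rfloor}}+c_1\sqrt N .
$$

Since $\psi>n\rho$, this is below $\sqrt{M-1}-2c_1\sqrt{\mathsf g}$ when $c_1$ and $\epsilon_0$ are small. Apply (A2). ∎

Next we count the dual constraints that are nearly tight.

**Lemma 5.3.** *Suppose that $\epsilon=O(1/\sqrt{\log\mathsf g})$. There are constants $\zeta\in(0,1/4)$ and $c_2>0$ such that, w.o.p., the set $T=\{j\notin S:\|u_j\|\ge1-\zeta\}$ satisfies*

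$$
ns+|T|\le M-c_2\mathsf g .
$$

*Proof.* By Lemma 2.1 we may put $4c_2=\psi-n\rho-\pi_*>0$. Choose $\zeta$ so that

$$
(1-\rho)\,\mathbb P\big(\|Z\|>(1-3\zeta)t_*\big)\le\pi_*+c_2/2 .
$$

It suffices to prove that $|T|<(\pi_*+2c_2)\mathsf g$.

Put $\bar u_i=b_i/\|b_i\|$ for $i\in S$. By (3.2), $\|u_i-\bar u_i\|\le2\|\hat x_i-b_i\|$, and this inequality is also true when $\hat x_i=0$. In view of Lemma 5.1 and (5.2), we only need to exclude $E(\mathcal D)$ for the compact set

$$
\mathcal D=\big\{(\lambda,u):\ \|\lambda\|\le C,\ \max_j\|u_j\|\le1,\ \|u_S-\bar u_S\|\le C\epsilon\sqrt{\mathsf g},\ |T(u)|\ge(\pi_*+2c_2)\mathsf g\big\}.
$$

By Lemma 2.2, it is enough to exclude $E'(\mathcal D)$ w.o.p.

A witness of $E'(\mathcal D)$ has $\lambda\ne0$. With $\theta=1/\|\lambda\|$, it satisfies $\|z-\theta u\|\le\|h\|$. W.o.p. we have $\|h\|^2\le\psi\mathsf g+o(\mathsf g)$ and $\|z\|\le C\sqrt{\mathsf g}$. Since $\|u\|\ge c\sqrt{\mathsf g}$, it follows that $\theta\le C$. Replace $u_S$ by $\bar u_S$, and use the projection inequality on the other groups. This gives

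$$
\psi\mathsf g+o(\mathsf g)\ge\sum_{i\in S}\|z_i-\theta\bar u_i\|^2+\sum_{j\notin S}(\|z_j\|-\theta)_+^2+\sum_{j\notin S}\|\theta u_j-P_\theta z_j\|^2 .
$$

W.o.p. the first two sums add up to $\Psi(\theta)\mathsf g+o(\mathsf g)$, uniformly in $\theta\le C$. Indeed, Bernstein's inequality proves this on a grid of mesh $1/\mathsf g$, and the sums are $C\mathsf g$-Lipschitz in $\theta$. Strong convexity of $\Psi$ now forces $\theta=t_*+o(1)$, and the third sum must be $o(\mathsf g)$.

On the other hand, w.o.p. at most $(\pi_*+c_2)\mathsf g$ indices $j\notin S$ have $\|z_j\|>(1-3\zeta)t_*$. At least $c_2\mathsf g$ indices of $T(u)$ remain. Each contributes at least $(2\zeta t_*+o(1))^2$ to the third sum, which is a contradiction. ∎

The key step is to pass from the total error to the error in each true group.

**Lemma 5.4.** *If $\epsilon\le1/\sqrt{\log\mathsf g}$, then with probability $1-O(\mathsf g^{-2})$,*

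$$
\max_{i\in S}\|\hat x_i-\bar x_i\|\le C\epsilon\sqrt{\log\mathsf g}.
$$

*Proof.* Fix $i\in S$, and delete group $i$ from both the matrix and the signal. Let $x'$ and $\lambda$ be the primal and dual solutions of least norm of the reduced problem (2.1). They are independent of $A_i$. Put $u_j=A_j^T\lambda$ for $j\ne i$.

Deleting one group changes only the constants in (5.2) and Lemma 5.3. We apply both to the reduced problem, and let $T$ be the resulting set. Let $\Pi$ be the orthogonal projector of $\mathbb R^M$ whose kernel is spanned by the columns of $A_j$, $j\in S\setminus\{i\}$, and the vectors $A_ju_j$, $j\in T$. It is independent of $A_i$ and has rank at least $c\mathsf g$.

Put $\gamma_j=\|A_j^T\Pi A_i\|_F$. With probability $1-O(\mathsf g^{-3})$,

$$
\|A_i^T\lambda\|\le C\sqrt{\log\mathsf g},\qquad
\|\Pi A_id\|^2\ge c\,\mathsf g\|d\|^2\ \text{ for all }d\in\mathbb R^n,\qquad
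\sum_{j\ne i}\gamma_j^4\le C\mathsf g^3 . \tag{5.3}
$$

To see this, condition on the other columns. The first bound is a Gaussian tail estimate, and the second is (A2). For the third, $(\sum_j\gamma_j^4)^{1/4}$ has mean at most $C\mathsf g^{3/4}$ and is a $C\sqrt{\mathsf g}$-Lipschitz function of $A_i$. So (A3) applies.

Now set $d=\bar x_i-\hat x_i$ and $D_j=\|\hat x_j\|-\langle u_j,\hat x_j\rangle\ge0$. Feasibility of $\hat x$ and $x'$ gives

$$
A_id=\sum_{j\ne i}A_j(\hat x_j-x_j'). \tag{5.4}
$$

The vector $x'$, completed by the group $\bar x_i$, is feasible for the full problem. Hence $\|\hat x\|_{2,1}\le\|x'\|_{2,1}+\|\bar x_i\|$. Also $\|x'\|_{2,1}=\sum_{j\ne i}\langle u_j,x_j'\rangle$. Together with (5.4) and (5.3), these relations give

$$
\sum_{j\ne i}D_j\le\|\bar x_i\|-\|\hat x_i\|-\langle\lambda,A_id\rangle\le C\sqrt{\log\mathsf g}\,\|d\| . \tag{5.5}
$$

For $j\notin S$, define $k_j=\hat x_j-\|\hat x_j\|u_j$ if $j\in T$, and $k_j=\hat x_j$ otherwise. In the first case, $\|u_j\|\le1$ gives $\|k_j\|^2\le2\|\hat x_j\|D_j$. In the second case, $D_j\ge\zeta\|\hat x_j\|$. So in both cases

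$$
\|k_j\|^2\le C\|\hat x_j\|D_j .
$$

By (3.2), $x_j'$ is a multiple of $u_j$ for $j\in T$, and it is zero for $j\notin S\cup T$. Applying $\Pi$ to (5.4) therefore yields $\Pi A_id=\sum_{j\notin S}\Pi A_jk_j$. Take the inner product with $\Pi A_id$ and use Hölder's inequality:

$$
\begin{aligned}
c\,\mathsf g\|d\|^2&\le\|d\|\sum_{j\notin S}\gamma_j\|k_j\|\\
&\le C\|d\|\Big(\sum_{j\notin S}\gamma_j^4\Big)^{1/4}\Big(\sum_{j\notin S}\|\hat x_j\|^2\Big)^{1/4}\Big(\sum_{j\notin S}D_j\Big)^{1/2}\\
&\le C\,\mathsf g\,\|d\|^{3/2}\big(\epsilon\sqrt{\log\mathsf g}\big)^{1/2}.
\end{aligned}
$$

The last step uses (5.3), Lemma 5.1 and (5.5). Thus $\|d\|\le C\epsilon\sqrt{\log\mathsf g}$. A union bound over $i\in S$ completes the proof. ∎

We can now prove the matching recovery result.

**Theorem 5.5.** *Let $p=2$ in the Gaussian model, with $n\ge2$, $e=0$ and $1\le\|b_i\|\le B$. There is $c_*=c_*(n,\rho,B)>0$ with the following property. Fix $q\in(0,1)$, $r\in\{1,\infty\}$, $\beta>0$, $\tau\in[0,1)$ and $a_0\ne0$. Suppose that*

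$$
0\le\alpha\le1/\mathsf g,\qquad |M-\psi\mathsf g|\le c_*\,\mathsf g/\sqrt{\log\mathsf g}.
$$

*With probability tending to one, every run of InISSAPL from $x^{(0)}=a_0\mathbb 1$ satisfies $x^{(l)}=\bar x$ for all $l\ge2$.*

*Proof.* Put $\epsilon=c_*/\sqrt{\log\mathsf g}$. Choose $c_*\le1$ so that the bound in Lemma 5.4 is at most $1/2$. From now on, constants may also depend on $q,\beta,a_0$.

*The first step.* All weights equal one constant $w$. For a dual solution $\lambda$ of (2.1) and any $x$,

$$
w\|x\|_{2,1}\ge w\langle\lambda,Ax\rangle\ge w\|\hat x\|_{2,1}-w\|\lambda\|_1\|Ax-y\|_\infty .
$$

By (5.2), $w\|\lambda\|_1\le C\sqrt{\mathsf g}<\mathsf g$, whereas $f(\cdot)\ge\mathsf g\|\cdot\|_\infty$. So $x^{(1)}$ solves (2.1), and we write $x^{(1)}=\hat x$. By Lemma 5.4, $\|\hat x_i\|\ge1/2$ on $S$. In particular, no true group is discarded.

*The second step.* The new weights have two properties.

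- (W1) $\sum_{i\in S}(w_i^{(1)})^2\le C\mathsf g$.
- (W2) Among the groups $j\notin S$ that are present in the subproblem, all but at most $c_1\mathsf g/2$ have $w_j^{(1)}\ge c\,\epsilon^{q-1}$.

The first follows from $\|\hat x_i\|\ge1/2$. For the second, Lemma 5.1 shows that at most $c_1\mathsf g/2$ groups outside $S$ have $\|\hat x_j\|>C\epsilon$.

Let $x=\bar x+v$ be supported in $S^{(1)}$. In case (a) of Lemma 5.2, $f(Av)\ge c\,\mathsf g\|v\|$. In case (b), (W2) gives

$$
\sum_{j\notin S}w_j^{(1)}\|v_j\|\ge c\,\epsilon^{q-1}\sqrt{\mathsf g}\,\|v\| .
$$

Note that $\epsilon^{q-1}\le\mathsf g^{1/4}$. Using (W1) and Lemma 5.1, we obtain in both cases

$$
Q_1(x)-Q_1(\bar x)\ge(c\,\epsilon^{q-1}-C)\sqrt{\mathsf g}\,\|v\|+\frac\beta2\|v\|^2 . \tag{5.6}
$$

When $\epsilon$ is small, $(c\,\epsilon^{q-1}-C)\sqrt{\mathsf g}>\frac\beta2\|\hat x-\bar x\|$. Then $\bar x$ is the unique minimizer of $Q_1$. By convexity and (5.6), every subgradient at a point $x\ne\bar x$ has norm larger than

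$$
\frac\beta2\big(\|\hat x-\bar x\|+\|v\|\big)\ge\frac\beta2\|x-\hat x\| .
$$

No such point passes the acceptance test, so $x^{(2)}=\bar x$.

*The later steps.* If $x^{(l)}=\bar x$, then every admissible $v\ne0$ is supported in $S$ and falls under case (a). The same argument, with $\bar x$ in place of $\hat x$, gives $x^{(l+1)}=\bar x$. ∎

Finally, we show that the logarithmic restriction is caused by discarding groups. The modification below is the smoothing of [2], and the conclusion is a group analogue of the two-step improvement in [8].

**Proposition 5.6.** *Keep the assumptions of Theorem 5.5, except for the one on $M$. There is a constant $\epsilon>0$, independent of $\mathsf g$, with the following property. Modify the second step by keeping all groups and using the weights $q(\|x_j^{(1)}\|+\epsilon)^{q-1}$. If $|M-\psi\mathsf g|\le\epsilon\mathsf g$, then $x^{(2)}=\bar x$ with probability tending to one.*

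*Proof.* As before, $x^{(1)}$ solves (2.1), and Lemma 5.1 gives (W2). The same lemma shows that at most $C\epsilon^2\mathsf g$ true groups have $\|\hat x_i\|<1/2$. Their squared weights add up to at most $C\epsilon^{2q}\mathsf g$. So (W1) holds without Lemma 5.4. Inequality (5.6) and the argument after it apply once $\epsilon$ is a sufficiently small constant. ∎

## 6 Conclusions

For $p=2$, a Gaussian matrix, fixed group size $n\ge2$ and fixed density, the largest number of measurements that InISSAPL can save over the group lasso has order $\mathsf g/\sqrt{\log\mathsf g}$. This is much larger than the width $\sqrt{\mathsf g}$ of the group lasso transition, but it is a vanishing fraction of $M$. When $\alpha=0$ and $e=0$, the algorithm depends on $A$ only through its kernel. In that case the results also hold for the row-orthogonalized matrices used in [18].

The results do not conflict with the experiments in [18]. Those use $\mathsf g=128$, for which $1/\sqrt{\log\mathsf g}\approx0.45$, and they count a relative error below $1\%$ as a success. Our statements concern the loss of true groups and exact recovery as $\mathsf g\to\infty$.

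We have not determined the best constant between $c_*$ and $C_*$, or the size of the gain for $p\ne2$. For Gaussian nonzero groups the lower bound applies, but Theorem 5.5 does not, because their norms are not bounded away from zero.

## 7 Appendix

We state the Gaussian inequalities used above. Here $A$, $z$ and $h$ have independent standard normal entries.

**(A1) Gaussian min-max comparison** [6, 17], in the form with auxiliary variables given in [11]. Let $\mathcal D\subset\mathbb R^M\times\mathbb R^k$ and $X\subset\mathbb R^N$ be nonempty and compact, and let $Q$ be continuous on $\mathcal D\times X$. Put

$$
\Phi=\min_{(\lambda,u)\in\mathcal D}\max_{x\in X}\ \big\{\langle\lambda,Ax\rangle+Q(\lambda,u,x)\big\},
$$

$$
\Phi'=\min_{(\lambda,u)\in\mathcal D}\max_{x\in X}\ \big\{\|\lambda\|\langle z,x\rangle-\|x\|\langle h,\lambda\rangle+Q(\lambda,u,x)\big\}.
$$

Then $\mathbb P(\Phi\le t)\le2\mathbb P(\Phi'\le t)$ for every $t$. If both sets are convex and $Q$ is convex in $(\lambda,u)$ and concave in $x$, then also $\mathbb P(\Phi\ge t)\le2\mathbb P(\Phi'\ge t)$.

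**(A2) Restricted and extreme singular values** [3, 4, 6]. Let $\mathcal T$ be a subset of the unit sphere, with Gaussian width $W=\mathbb E\sup_{v\in\mathcal T}\langle z,v\rangle$. For $t>0$,

$$
\mathbb P\Big(\inf_{v\in\mathcal T}\|Av\|\le\sqrt{M-1}-W-t\Big)\le e^{-t^2/2}.
$$

For $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix lie between $\sqrt k-\sqrt l-t$ and $\sqrt k+\sqrt l+t$, with probability at least $1-2e^{-t^2/2}$.

**(A3) Concentration** [9, 10]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. If two measurable sets are at distance at least $d$, the product of their standard Gaussian measures is at most $e^{-d^2/4}$.

The null space property mentioned in Section 3.2 is treated for groups in [13]. Hoeffding's and Bernstein's inequalities can be found in [12].
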